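\documentclass[aps,pra,onecolumn,nofootinbib,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\caU}{\mathcal{U}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caO}{\mathcal{O}}
\newcommand{\Ein}{\mathcal{E}_{\rm in}}
\newcommand{\Eout}{\mathcal{E}_{\rm out}}
\newcommand{\obs}{\mathrm{Obs}}
\newcommand{\dd}{\,\mathrm{d}}
\def\>{\rangle}
\def\<{\langle}

\begin{document}

\title{A short proof of the query bound for classical shadow estimation of unitary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadow estimation of a unitary channel turns queries to the channel into classical data
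that predict expectation values for input states and observables specified later.
Li, Yi, Zhou, and Zhu gave a protocol for this task and bounded its query complexity for every
number $s$ of jointly measured systems. Their proof rests on estimates for more than one hundred
tensor contractions. Here we prove the same theorem, for the same protocol and under the same
design assumptions, from two short moment estimates. The main observation is that the hardest term
in the variance is a function of the inputs multiplied by a function of the measurement outcomes.
The Cauchy--Schwarz inequality separates the two factors, so that their correlation never has to be
computed. The proof gives explicit constants and includes the refinement for mixed input states.
It also yields the variance bound for out-of-time-ordered correlators in a few lines.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

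A complete description of an unknown unitary channel $\caU$ in dimension $d$ costs order $d^2$
queries~\cite{HKOT}. Often one wants only a list of expectation values
\begin{equation}\label{eq:targets}
\Tr\big(O_l\,\caU(\rho_l)\big),\qquad l=1,\dots,M,
\end{equation}
where the states $\rho_l$ and observables $O_l$ are revealed after the experiments.
This task is called \emph{classical shadow estimation of unitary channels} (CSEU).
It descends from classical shadows of states~\cite{HKP,GPS} and of general
channels~\cite{Kunjummen,Levy}.

Li, Yi, Zhou, and Zhu~\cite{LYZZ} introduced a CSEU protocol that sends $s$ copies of a random pure
state through $\caU$ and measures the outputs jointly. Their main theorem states that, if
$\|O_l\|\le1$ and $\Tr(O_l^2)\le B$, then
\begin{equation}\label{eq:main}
\caO\left(\left(\frac{\max\{d,s\}}{\epsilon^2}
+\frac{\max\{d^2,s^2\}\sqrt B}{s\epsilon}\right)\log\frac M\delta\right)
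\end{equation}
queries suffice for error $\epsilon$ and failure probability $\delta$.
The case $s=1$ needs no quantum memory. For $s=\Theta(d)$ and fixed $B$, the dependence on $d$ is
linear, which cannot be improved~\cite{LYZZ,He}. The difficulty of the theorem lies in the variance
of an estimator that is quadratic in the classical snapshots. Reference~\cite{LYZZ} expands the
second moment of a snapshot into seven operators and inserts this expansion into four kinds of
covariance.

In this work we prove the theorem, along with its stronger purity-dependent form, without
evaluating that second moment. The argument has three steps.
\begin{enumerate}
\item Centering the snapshots reduces the variance to two mean squares, involving one and two
rounds of the experiment, respectively.
\item The one-round term is given by the \emph{mean} outcome of the same measurement on $s+1$
copies.
\item The two-round term factors into an input part and an outcome part. Once the designs are
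replaced by the Haar measure, the inputs are uniform, and so are the outcomes. The Cauchy--Schwarz
inequality then leaves a single integral, which involves neither $\caU$ nor $s$.
\end{enumerate}
The protocol and the theorem belong to Ref.~\cite{LYZZ}, and the contribution here is the proof.
No lemma of that paper is assumed. Its lower bound is a separate result, which we do not revisit.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:protocol} recalls the protocol and derives
its performance guarantee. Section~\ref{sec:prior} discusses related proofs and the origin of the
tools. Section~\ref{sec:otoc} applies the method to out-of-time-ordered correlators (OTOCs), and
Sec.~\ref{sec:conclusion} concludes. The Appendices contain the proofs of the lemmas and the final
median-of-means step.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

Let $\caH$ have dimension $d\ge2$, and let $\caU(\cdot)=U(\cdot)U^\dag$ with $U$ unitary on $\caH$.
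The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. For $B\ge1$, the set $\obs(B)$
consists of the Hermitian operators $O$ with $\|O\|\le1$ and $\|O\|_2^2\le B$. The projector onto a
unit vector $|\psi\>$ is written $\psi$. Constants hidden by $\caO(\cdot)$ are universal, and
$\log(M/\delta)$ is read as $\max\{1,\ln(M/\delta)\}$.

With $|\Phi\>=\sum_i|ii\>$, the Choi operator of $\caU$ is
$\Upsilon=(U\otimes I)|\Phi\>\<\Phi|(U^\dag\otimes I)$. For any operators $F,G$ on $\caH$,
\begin{equation}\label{eq:choi}
\<\Phi|F\otimes G^\top|\Phi\>=\Tr(FG),\qquad
\Tr\big[(F\otimes G^\top)\Upsilon\big]=\Tr\big(F\,\caU(G)\big),\qquad
\Upsilon^2=d\,\Upsilon .
\end{equation}

\subsection{Haar integrals and state designs}

Integrals over pure states are taken with the Haar probability measure. We use the standard
formula~\cite{Harrow}
\begin{equation}\label{eq:haar}
\int\psi^{\otimes t}\dd\psi=\frac{\Pi_t}{\kappa_t},\qquad
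\Pi_t=\frac1{t!}\sum_{\pi\in\mathrm S_t}T_\pi,\qquad
\kappa_t=\binom{d+t-1}{t},
\end{equation}
where $T_\pi$ permutes the tensor factors and $\Pi_t$ is the orthogonal projector onto the
symmetric subspace. Note that $\kappa_t/\kappa_{t+1}=(t+1)/(d+t)$. The case $t=2$ gives
\begin{equation}\label{eq:haar2}
\int\psi\otimes\psi^\top\dd\psi=\frac{I\otimes I+|\Phi\>\<\Phi|}{d(d+1)},\qquad
\int|\<\psi|K|\psi\>|^2\dd\psi=\frac{\|K\|_2^2+|\Tr K|^2}{d(d+1)}
\end{equation}
for any operator $K$. A \emph{state $t$-design} is an ensemble over which $\psi^{\otimes t}$
averages to $\Pi_t/\kappa_t$. Equivalently, it reproduces the Haar average of every polynomial of
degree at most $t$ in the entries of the matrix $\psi$.

The following lemma is a weak form of Lemmas~13 and~14 in Ref.~\cite{GPS}. A proof is included in
Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:outcome}
For a pure state $\chi$ and integers $t,k\ge1$, let
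$N_{t,k}(\chi):=\kappa_t\int|\<\phi|\chi\>|^{2t}\,\phi^{\otimes k}\dd\phi$.
Then $N_{t,k}(\chi)$ is given by a polynomial of degree at most $\min\{t,k\}$ in the entries of
$\chi$, and
\begin{equation}\label{eq:mean}
N_{t,1}(\chi)=\frac{I+t\chi}{d+t}.
\end{equation}
\end{lemma}

\section{Protocol for CSEU and its analysis}\label{sec:protocol}

\subsection{Learning phase}

Fix an integer $s\ge1$. The protocol of Ref.~\cite{LYZZ} uses an input ensemble $\Ein$, which is a
state 4-design (a 3-design suffices if $s=1$), and a state $(s+2)$-design $\Eout$. One round costs
$s$ queries and runs as follows.
\begin{enumerate}
\item Draw $\psi$ from $\Ein$ and prepare $\caU(\psi)^{\otimes s}$.
\item Perform the measurement with elements $\kappa_s\phi^{\otimes s}/|\Eout|$, $\phi\in\Eout$, and
record the outcome $\phi$. These elements sum to $\Pi_s$, so the complementary outcome never occurs.
\item Store the snapshot
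\begin{equation}\label{eq:snapshot}
X:=aP-\frac{d+1+s}{s}\,I\otimes I,\qquad
P:=\phi\otimes\psi^\top,\qquad a:=d(d+1)\eta,\qquad \eta:=1+\frac ds .
\end{equation}
\end{enumerate}
Rounds are independent, and a subscript $i$ refers to the $i$th round. For qubits and $s=1$, the
description covers random stabilizer inputs and random Clifford measurements~\cite{Zhu,Webb}.

For the analysis we compare a round with the \emph{Haar model}, in which $(\phi,\psi)$ has the
joint distribution
\begin{equation}\label{eq:model}
\kappa_s\,|\<\phi|U|\psi\>|^{2s}\dd\phi\dd\psi .
\end{equation}
By Eq.~\eqref{eq:haar}, this density integrates to one over either variable. Hence $\phi$ and
$\psi$ are \emph{each} Haar distributed in this model, however strongly they are correlated.
The next lemma, also proved in Appendix~\ref{app:haar}, justifies the comparison.

\begin{lemma}\label{lem:model}
Suppose $f(\phi,\psi)$ is a polynomial of degree at most two in the entries of $\phi$ and at most
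two in those of $\psi$. Then $\E f$ is the same in the protocol and in the Haar model.
Moreover, $\E X=\Upsilon$.
\end{lemma}

\subsection{Prediction phase}

Given a state $\rho$ and an observable $O$, define a bilinear form $h$ and, from a batch of $q\ge2$
snapshots, an estimator $Z$ by
\begin{align}
h(X,Y)&:=\frac1d\Tr\big[(O\otimes\rho^\top)XY\big],\label{eq:h}\\
Z&:=\frac1{q(q-1)}\sum_{i\ne j}h(X_i,X_j).\label{eq:Z}
\end{align}
For Hermitian arguments $h(Y,X)=h(X,Y)^*$, so $Z$ is real. Independence, Lemma~\ref{lem:model}, and
Eq.~\eqref{eq:choi} give
\begin{equation}
\E Z=h(\Upsilon,\Upsilon)=\Tr\big(O\,\caU(\rho)\big)=:\mu .
\end{equation}
The protocol outputs the median of $Z$ over $R$ independent batches. The same $sqR$ queries serve
all $M$ pairs $(\rho_l,O_l)$.

\subsection{Performance guarantees}

The first step is a form of Hoeffding's decomposition~\cite{Hoeffding48}. It bounds the variance in
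terms of the product operators $P_i$, so the identity term in Eq.~\eqref{eq:snapshot} plays no
further role. See Appendix~\ref{app:center} for the proof.

\begin{lemma}\label{lem:center}
Suppose $h$ is any bilinear form satisfying $h(Y,X)=h(X,Y)^*$ for Hermitian $X,Y$. Then the
estimator in Eq.~\eqref{eq:Z} obeys
\begin{equation}\label{eq:center}
\Var Z\le\frac{4a^2}{q}\,\E|h(\Upsilon,P_1)|^2+\frac{2a^4}{q(q-1)}\,\E|h(P_1,P_2)|^2,
\end{equation}
and both expectations may be computed in the Haar model.
\end{lemma}

For the form in Eq.~\eqref{eq:h}, put $|\chi\>:=U|\psi\>$ and $K:=O\,\caU(\rho)$. Using
Eq.~\eqref{eq:choi}, the two quantities to be bounded are
\begin{align}
d\,h(\Upsilon,P)&=\Tr(U^\dag\phi\,OU\rho\,\psi)=\<\chi|\phi\>\<\phi|K|\chi\>,\label{eq:one}\\
d\,h(P_1,P_2)&=\Tr(O\phi_1\phi_2)\,\Tr(\rho\,\psi_2\psi_1).\label{eq:two}
\end{align}
In the squared modulus of Eq.~\eqref{eq:one}, the factor $|\<\chi|\phi\>|^2$ raises the exponent
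$s$ in Eq.~\eqref{eq:model} to $s+1$. In Eq.~\eqref{eq:two}, each trace involves only two
independent Haar states. These two observations lead to the following estimates, proved in
Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Suppose $O\in\obs(B)$ and $\rho$ is a state of purity $\wp=\Tr(\rho^2)$. In the Haar model, the form
in Eq.~\eqref{eq:h} satisfies
\begin{equation}
a^2\,\E|h(\Upsilon,P_1)|^2\le6(\eta\wp+\mu^2),\qquad
a^4\,\E|h(P_1,P_2)|^2\le48\,\eta^4B\wp .
\end{equation}
\end{lemma}

Since $|\mu|\le\|O\|$ and $|\mu|\le\|O\|_2\|\rho\|_2$, we have $\mu^2\le\min\{1,B\wp\}$. Also
$\wp\le\min\{1,B\wp\}$ because $B\ge1$. Thus $\eta\wp+\mu^2\le d\wp/s+2\min\{1,B\wp\}$, and
Lemmas~\ref{lem:center} and~\ref{lem:moments} give the variance bound.

\begin{prop}\label{prop:var}
For $O\in\obs(B)$ and any state $\rho$ of purity $\wp$,
\begin{equation}\label{eq:var}
\Var Z\le\frac{48}{q}\left(\frac{d\wp}{s}+\min\{1,B\wp\}\right)
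+\frac{96}{q(q-1)}\left(1+\frac ds\right)^4B\wp .
\end{equation}
\end{prop}

This is Proposition~1 of Ref.~\cite{LYZZ} with explicit constants. The median-of-means argument in
Appendix~\ref{app:theorem} converts it into the main theorem.

\begin{theorem}[Theorems 1 and 4 of Ref.~\cite{LYZZ}]\label{thm:main}
Suppose $s\ge1$, $0<\epsilon,\delta<1$, $O_1,\dots,O_M\in\obs(B)$, and $\rho_1,\dots,\rho_M$ are
states on $\caH$. With the number of queries in Eq.~\eqref{eq:main}, the protocol estimates all the
values in Eq.~\eqref{eq:targets} with error less than $\epsilon$, except with probability at most
$\delta$. More generally, if $\Tr(\rho_l^2)\le\caP\le1$ for all $l$, then
\begin{equation}\label{eq:purity}
\caO\left(\left(\frac{d\caP+s\min\{1,B\caP\}}{\epsilon^2}
+\frac{\max\{d^2,s^2\}\sqrt{B\caP}}{s\epsilon}\right)\log\frac M\delta\right)
\end{equation}
queries suffice.
\end{theorem}

In the trivial range $\epsilon>\sqrt{B\caP}$, every target value has modulus below $\epsilon$, and
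it is understood that one outputs zero without making any query. This range is empty when $\caP=1$.

\section{Comparison with previous works}\label{sec:prior}

\subsection{The original proof}

The closest work is Ref.~\cite{LYZZ} itself; see Table~\ref{tab:compare}. Its Appendices~D and~F
compute $\E[X\otimes X]$ as a combination of seven operators, four of which are built from symmetric
projectors. The two covariances with one shared index require seven contractions each. The two with
both indices shared require a $7\times7$ table each, and a single entry can involve $(4!)^2$ pairs
of permutations. Equations~\eqref{eq:fourth} and~\eqref{eq:CS} below replace both tables.

\begin{table}[h]
\caption{\label{tab:compare}Ingredients of the two proofs of the variance bound.}
\begin{ruledtabular}
\begin{tabular}{lll}
 & Ref.~\cite{LYZZ} & This work\\ \hline
Second moment of a snapshot & seven-term formula & degree count only\\
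One shared round & $2\times7$ contractions & Eq.~\eqref{eq:mean} with $t=s+1$\\
Two shared rounds & $2\times49$ contractions & Cauchy--Schwarz and $\Pi_t\le I$\\
Constants & implicit & explicit
\end{tabular}
\end{ruledtabular}
\end{table}

The order of our steps matters. The Cauchy--Schwarz inequality introduces fourth moments of the
outcomes, and the design assumptions do not force these to have their Haar values. We therefore
pass to the Haar model first, while the degree is still two, and apply the inequality afterwards.
This is why no stronger design is needed, even for $s=1$.

The average-case and Hamiltonian-learning results of Ref.~\cite{LYZZ} depend on the covariance
calculation only through the statements recovered in Proposition~\ref{prop:var} and
Theorem~\ref{thm:main}. Their proofs are shortened accordingly.

\subsection{Other works}

He, Li, Scully, Zhou, and Yang~\cite{He} recently achieved
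$\caO(\min\{d\epsilon^{-2}+d\sqrt B\epsilon^{-1},\,d^{3/2}\epsilon^{-1}\})$ queries at constant
failure probability, with a matching lower bound for constant $B$. This equals the best case of
Eq.~\eqref{eq:main} and improves on it at high precision, an improvement that we do not reprove.
Their protocol is a different one, based on covariant measurements with unitary-valued outcomes,
so this bound does not give Theorem~\ref{thm:main} for a prescribed $s$. Its analysis evaluates a
second-moment channel in a long calculation (Appendix~B of Ref.~\cite{He}).

The individual tools used here are known. Quadratic estimators for pure-state shadows and the
moments of the symmetric measurement appear in the work of Grier, Pashayan, and
Schaeffer~\cite{GPS}. Huang, Kueng, and Preskill~\cite{HKP} used U-statistics and the median of
means for classical shadows, and Ref.~\cite{Song} is a recent application of Hoeffding's
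decomposition in that setting. Exchanging a design for the Haar measure is routine, and controlling
a product of low-degree polynomials through fourth moments is familiar from hypercontractivity.
What appears to be new is the use of the factorization~\eqref{eq:two} together with the uniform
marginals of Eq.~\eqref{eq:model}, which makes the joint second moment unnecessary.

\section{Application in estimating OTOCs}\label{sec:otoc}

This section is not needed for Theorem~\ref{thm:main}. Let $V$ and $W$ be traceless Hermitian
unitaries. Reference~\cite{LYZZ} estimates the infinite-temperature OTOC
$C=\Tr[\caU(V)W\caU(V)W]/d$ by the statistic in Eq.~\eqref{eq:Z}, with $h$ replaced by the bilinear
form determined by
\begin{equation}\label{eq:g}
g(F_1\otimes G_1^\top,F_2\otimes G_2^\top):=\frac1d\Tr(F_1WF_2W)\Tr(VG_1)\Tr(VG_2).
\end{equation}
Call this estimator $\hat C$. The form $g$ again separates inputs from outcomes, and the variance
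bound of Ref.~\cite{LYZZ} follows by the same method; see Appendix~\ref{app:otoc}.

\begin{prop}\label{prop:otoc}
The estimator $\hat C$ has mean $C$, and
\begin{equation}
\Var\hat C\le\frac{12}{q}\left(1+\frac ds\right)^2+\frac{30\,d^2}{q(q-1)}\left(1+\frac ds\right)^4 .
\end{equation}
\end{prop}

\section{Conclusion}\label{sec:conclusion}

The query bound of Li, Yi, Zhou, and Zhu follows, for every $s$, from the mean outcome of the
symmetric measurement and one inequality for a pair of independent Haar states. The correlation
between input and outcome enters the variance bound only through the one-round term.
Reference~\cite{LYZZ} asks whether estimators of higher order offer an advantage. The factorization
in Eq.~\eqref{eq:two} holds for products of any number of the $P_i$, so the present method may be
useful for that question.

\appendix

\section{Proofs of Lemmas~\ref{lem:outcome} and~\ref{lem:model}}\label{app:haar}

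\begin{proof}[Proof of Lemma~\ref{lem:outcome}]
By Eq.~\eqref{eq:haar},
\begin{equation}
N_{t,k}(\chi)=\frac{\kappa_t}{\kappa_{t+k}}\,\frac1{(t+k)!}\sum_{\pi\in\mathrm S_{t+k}}
\Tr_{1,\dots,t}\big[T_\pi(\chi^{\otimes t}\otimes I^{\otimes k})\big].
\end{equation}
A cycle of $\pi$ lying within the first $t$ positions contributes the factor $\Tr\chi^r=1$. In the
other cycles, each run of traced positions contributes $\chi^r=\chi$. Every summand is therefore a
permutation operator times a tensor product of $k$ factors from $\{I,\chi\}$, at most $t$ of which
are $\chi$. This proves the degree bound. For $k=1$, the summand is $I$ for the fraction $1/(t+1)$
of permutations that fix the last position, and is $\chi$ for the rest. Multiplying the average
$(I+t\chi)/(t+1)$ by $\kappa_t/\kappa_{t+1}=(t+1)/(d+t)$ gives Eq.~\eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
By the Born rule, the expectation in the protocol is
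\begin{equation}
\E f=\E_{\psi\sim\Ein}\,\E_{\phi\sim\Eout}\;\kappa_s\big[\Tr\big(\phi\,\caU(\psi)\big)\big]^s f(\phi,\psi).
\end{equation}
The integrand has degree at most $s+2$ in $\phi$, so $\Eout$ may be replaced by the Haar measure.
By Lemma~\ref{lem:outcome}, the resulting inner integral has degree at most $\min\{s,2\}+2$ in
$\psi$. This is three for $s=1$ and four otherwise, so $\Ein$ may be replaced as well. In particular,
Eqs.~\eqref{eq:mean} and~\eqref{eq:haar2} give
\begin{equation}
\E P=\int\frac{I+s\,\caU(\psi)}{d+s}\otimes\psi^\top\dd\psi
=\frac{(d+1+s)\,I\otimes I+s\Upsilon}{d(d+1)(d+s)},
\end{equation}
which is equivalent to $\E X=\Upsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:center}}\label{app:center}

Let $D_i:=X_i-\Upsilon=a(P_i-\E P_i)$. By bilinearity,
\begin{equation}
Z-h(\Upsilon,\Upsilon)=\frac2q\sum_i\re h(\Upsilon,D_i)+\frac2{q(q-1)}\sum_{i<j}\re h(D_i,D_j).
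\end{equation}
Each summand averages to zero over any one of the rounds it involves. Given two different summands,
some round occurs in exactly one of them, so their product has mean zero. Hence
\begin{equation}\label{eq:orth}
\Var Z\le\frac4q\,\E|h(\Upsilon,D_1)|^2+\frac2{q(q-1)}\,\E|h(D_1,D_2)|^2 .
\end{equation}
For any fixed linear functional $L$,
\begin{equation}
\E|L(D_i)|^2=a^2\big(\E|L(P_i)|^2-|\E L(P_i)|^2\big)\le a^2\,\E|L(P_i)|^2 .
\end{equation}
Apply this once to the first term of Eq.~\eqref{eq:orth}. Apply it twice to the second term, each
time conditioning on the other round. The result is Eq.~\eqref{eq:center}.

Finally, $|h(\Upsilon,P_1)|^2$ and $|h(P_1,P_2)|^2$ have degree at most two in each of the Hermitian
matrices $\phi_1,\psi_1,\phi_2,\psi_2$. By Lemma~\ref{lem:model}, the two independent rounds can be
replaced by the Haar model one after the other. \qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

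\subsection{The one-round term}

In Eq.~\eqref{eq:one}, the state $\chi$ is Haar distributed, $\Tr K=\mu$, and
$\|K\|_2^2\le\|O\|^2\wp\le\wp$. Using Eq.~\eqref{eq:model}, then Eq.~\eqref{eq:mean} with $t=s+1$,
and then Eq.~\eqref{eq:haar2}, we obtain
\begin{align}
d^2\,\E|h(\Upsilon,P)|^2
&=\frac{\kappa_s}{\kappa_{s+1}}\int\<\chi|K^\dag N_{s+1,1}(\chi)K|\chi\>\dd\chi\nonumber\\
&=\frac{s+1}{(d+s)(d+s+1)}\int\Big(\<\chi|K^\dag K|\chi\>+(s+1)|\<\chi|K|\chi\>|^2\Big)\dd\chi\nonumber\\
&=\frac{s+1}{(d+s)(d+s+1)}\cdot\frac{(d+s+2)\|K\|_2^2+(s+1)\mu^2}{d(d+1)} .
\end{align}
Multiplication by $a^2/d^2=(d+1)^2(d+s)^2/s^2$ gives
\begin{equation}
a^2\,\E|h(\Upsilon,P)|^2\le\frac{d+1}{d}\cdot\frac{s+1}{s}\cdot\frac{(d+s+2)\wp+(s+1)\mu^2}{s}
\le\frac32\cdot2\cdot2(\eta\wp+\mu^2),
\end{equation}
which is the first estimate.

\subsection{The two-round term}

Let $G$ be Hermitian, and let $x,y$ be independent Haar states. With
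$|v\>:=(G|x\>)^{\otimes2}\otimes|x\>^{\otimes2}$, we have $|\Tr(Gxy)|^4=\<v|y^{\otimes4}|v\>$ and
$\<v|v\>=\<x|G^2|x\>^2$. Average over $y$ and then over $x$, each time using
Eq.~\eqref{eq:haar} and the fact that $\Pi_t$ is a projector:
\begin{equation}\label{eq:fourth}
\E|\Tr(Gxy)|^4\le\frac{\E\<x|G^2|x\>^2}{\kappa_4}
=\frac{\Tr[\Pi_2(G^2\otimes G^2)]}{\kappa_2\kappa_4}\le\frac{\|G\|_2^4}{\kappa_2\kappa_4}.
\end{equation}
In the Haar model, $(\phi_1,\phi_2)$ is a pair of independent Haar states, and so is
$(\psi_2,\psi_1)$. The Cauchy--Schwarz inequality requires no independence between these two pairs.
Applied to Eq.~\eqref{eq:two}, it gives
\begin{equation}\label{eq:CS}
d^2\,\E|h(P_1,P_2)|^2
\le\sqrt{\E|\Tr(O\phi_1\phi_2)|^4\;\E|\Tr(\rho\,\psi_2\psi_1)|^4}
\le\frac{B\wp}{\kappa_2\kappa_4}.
\end{equation}
Since $48\kappa_2\kappa_4=d^2(d+1)^2(d+2)(d+3)\ge d^2(d+1)^4$ and $a^4/d^2=d^2(d+1)^4\eta^4$, the
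second estimate follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

It is enough to prove Eq.~\eqref{eq:purity}, since $\caP=1$ gives Eq.~\eqref{eq:main}. By the remark
after the theorem, we may assume $\epsilon\le\sqrt{B\caP}$. Choose
\begin{equation}
R=\left\lceil8\ln\frac M\delta\right\rceil,\qquad q=1+\lceil q_0\rceil,\qquad
q_0:=\frac{384}{\epsilon^2}\left(\frac{d\caP}{s}+\min\{1,B\caP\}\right)
+\frac{28\,\eta^2\sqrt{B\caP}}{\epsilon}.
\end{equation}
For every pair $(\rho_l,O_l)$, each of the two terms in Eq.~\eqref{eq:var} is at most
$\epsilon^2/8$. By Chebyshev's inequality, a batch errs by $\epsilon$ or more with probability at
most $1/4$.

If the median errs by $\epsilon$ or more, then so do at least $R/2$ batches. Hoeffding's
inequality~\cite{Hoeffding63} states that a sum of $R$ independent $\{0,1\}$-valued variables exceeds
its mean by $\tau R$ or more with probability at most $\mathrm e^{-2\tau^2R}$. With $\tau=1/4$, the
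median fails with probability at most $\mathrm e^{-R/8}\le\delta/M$. A union bound over $l$ gives
total failure probability at most $\delta$.

Our assumption on $\epsilon$ implies $q_0\ge1$, so the number of queries is $sqR\le3sq_0R$. Because
$s\eta^2=(d+s)^2/s\le4\max\{d^2,s^2\}/s$, this has the form in Eq.~\eqref{eq:purity}. \qed

\section{Proof of Proposition~\ref{prop:otoc}}\label{app:otoc}

The form $g$ is real and symmetric on Hermitian operators, so Lemma~\ref{lem:center} applies.
Equation~\eqref{eq:choi} implies $\Tr_2[(I\otimes V^\top)\Upsilon]=\caU(V)$. Hence
$\E\hat C=g(\Upsilon,\Upsilon)=C$, and
\begin{equation}
d\,g(\Upsilon,P)=\Tr\big(W\caU(V)W\phi\big)\Tr(V\psi),\qquad
d\,g(P_1,P_2)=|\<\phi_1|W|\phi_2\>|^2\Tr(V\psi_1)\Tr(V\psi_2).
\end{equation}
Both $V$ and $W\caU(V)W$ are traceless Hermitian unitaries. For any such $G$, only the three double
transpositions and the six 4-cycles contribute to $\Tr(\Pi_4G^{\otimes4})$. Thus, in the Haar model,
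\begin{equation}
\E[\Tr(G\phi)]^4=\E[\Tr(G\psi)]^4=\frac{3d^2+6d}{24\kappa_4}\le\frac3{(d+1)^2},\qquad
\E|\<\phi_1|W|\phi_2\>|^8=\frac1{\kappa_4}\le\frac{25}{(d+1)^4}.
\end{equation}
Separating outcomes from inputs by the Cauchy--Schwarz inequality gives
$a^2\,\E|g(\Upsilon,P)|^2\le3\eta^2$ and $a^4\,\E|g(P_1,P_2)|^2\le15d^2\eta^4$. Substitution into
Eq.~\eqref{eq:center} finishes the proof. \qed

\end{document}
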